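# KERNEL ESTIMATORS OF QUANTILE SENSITIVITIES CAN HAVE THE WRONG SIGN AT EVERY PARAMETER VALUE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The kernel estimator of a quantile sensitivity averages the pathwise derivatives of the simulation runs that end near the sample quantile. We construct a model that meets all the hypotheses of Liu and Hong (2007), in which the sensitivity is $1$ and the estimator converges to $-1$ at every parameter value. We then give sample-path conditions that exclude this behavior. Suppose that the paths have an integrable Lipschitz constant and their derivatives have integrable total variation. Then the estimator is consistent at almost every parameter value where the quantile is differentiable and the nearby density is bounded away from zero and infinity. Neither the density nor the conditional mean needs to be continuous, provided that the bandwidths satisfy $\liminf n\delta_n^2>0$. Further examples show that this bandwidth condition is necessary, and that no moment of the variation of order below one suffices.

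## 1 INTRODUCTION

Let $L(\theta)$ be the output of a simulation with parameter $\theta$. Write $D(\theta)=L'(\theta)$ for its pathwise derivative and $q(\theta)$ for its $\alpha$-quantile. Pathwise estimation of $q'(\theta)$ rests on the identity

$$q'(\theta)=E[D(\theta)\mid L(\theta)=q(\theta)].\tag{1}$$

For linear portfolios, (1) appears in Gouriéroux, Laurent, and Scaillet (2000) and Tasche (2001). Hong (2009) proves it for Lipschitz sample paths. He assumes that the density, the conditional mean and the $\theta$-derivative of the distribution function of $L(\theta)$ are continuous at the quantile.

Liu and Hong (2007) estimate the right side of (1) by kernel regression, and Liu and Hong (2009) and Peng et al. (2017) develop the asymptotic theory further. The 2007 paper, citing a working paper, states (1) in a stronger form than Hong (2009). It replaces the condition on the distribution function by differentiability of $q$. This is an appealing statement, because for a mean, almost sure differentiability and an integrable Lipschitz constant already justify pathwise differentiation.

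We study how far the hypotheses can be weakened when the level $\alpha$ is fixed. Our main example shows that the 2007 statement is false, and that it can fail at all parameter values at once. Analytic output densities do not prevent this, nor does any moment condition on the Lipschitz constant short of boundedness. The example is artificial, and it does not contradict Hong (2009).

What restores (1) is a first moment for the curvature of the paths. We prove this at each parameter value under continuity assumptions on the output distribution, and at almost every value when they are replaced by local density bounds. The second result covers convex paths with kinks, and it applies to models that violate Hong's continuity conditions at every $\theta$. We show that its moment exponent and its bandwidth condition are both sharp.

Two ideas come from elsewhere. Darji (1996) shows that a uniformly convergent sequence of differentiable functions can have derivatives that converge to the wrong limit everywhere. We build such a sequence, using a lemma of Zahorski (1950), and embed it in a simulation model. Our almost-everywhere theorem counts level crossings in the spirit of Rice's formula (Azaïs and Wschebor 2009), and its local analysis is suggested by the strong trace theorem of Vasseur (2001).

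Section 2 fixes the setting. Section 3 constructs the counterexamples, and Section 4 proves the positive results. Section 5 treats the bandwidth, and Section 6 concludes.

## 2 BACKGROUND

Fix $\alpha\in(0,1)$ and let $\Theta=(0,1)$. We write $E[\xi;A]=E[\xi 1_A]$, use $\|\cdot\|$ for the supremum norm, and let $C$ denote constants that may change between occurrences. Liu and Hong (2007) make the following three assumptions for every $\theta\in\Theta$.

**Assumption 1.** *The derivative $D(\theta)$ exists w.p.1, and the paths are Lipschitz on $\Theta$ with a random constant $Y$ such that $E[Y]<\infty$.*

**Assumption 2.** *The function $q$ is differentiable at $\theta$, and $L(\theta)$ has a continuous density $g_0$ near $q(\theta)$.*

**Assumption 3.** *The function $l(t)=E[D(\theta)\mid L(\theta)=t]$ is continuous at $q(\theta)$.*

Their Lemma 1 asserts that these imply (1). Put $g_m(t)=g_0(t)E[D^m\mid L=t]$. Their limit theorems also require a joint density for $(L,D)$, positivity of $g_0(q)$, four continuous derivatives of $g_0$ and $g_1$, a finite moment of $D$ of some order above two, and continuity of the conditional absolute moments of that order and of order two.

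Given i.i.d. copies $(L_i,D_i)$ at a fixed $\theta$, let $\hat q_n$ be the $\lceil n\alpha\rceil$-th smallest $L_i$. The kernel estimator is

$$V_n=\frac{\sum_{i=1}^n D_iK((\hat q_n-L_i)/\delta_n)}{\sum_{i=1}^nK((\hat q_n-L_i)/\delta_n)}.$$

Throughout, $K$ is a symmetric $C^1$ density with $K(0)>0$ and $K(u)+|K'(u)|\le C(1+|u|)^{-3}$. The normal density qualifies. Bandwidths always satisfy $\delta_n\to0$ and $n\delta_n\to\infty$. Except in Section 5, we also assume

$$\liminf_{n\to\infty} n\delta_n^2>0.\tag{2}$$

This is essentially the condition in the consistency theorem of Liu and Hong (2007).

Call $\theta$ **regular** if $q$ is differentiable at $\theta$ and, for some $B=B(\theta)$, the variable $L(\theta)$ has a density with values in $[1/B,B]$ within distance $1/B$ of $q(\theta)$. Assumption 2 and $g_0(q)>0$ imply regularity. The following lemma identifies the limit of $V_n$ in both our negative and positive results.

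**Lemma 1.** *Let $\theta$ be regular, $E|D|<\infty$, and $X=L-q$. Suppose that, for some constant $c$, as $\delta\downarrow0$,*

$$E[D-c;\,0<X\le\delta]=o(\delta),\qquad E[D-c;\,-\delta\le X<0]=o(\delta),\tag{3}$$

*and that*

$$\lim_{T\to\infty}\limsup_{\delta\downarrow0}\delta^{-1}E[|D|;\,|D|>T,\ |X|\le\delta]=0.\tag{4}$$

*Then $V_n\xrightarrow{P}c$. The same holds with $q$ in place of $\hat q_n$.*

*Proof.* Put $R=D-c$, $\delta=\delta_n$, and

$$N_n(t)=\frac1{n\delta}\sum_iR_iK(t-X_i/\delta),\qquad Q_n(t)=\frac1{n\delta}\sum_iK(t-X_i/\delta).$$

Then $V_n-c=N_n(t_n)/Q_n(t_n)$, where $t_n=(\hat q_n-q)/\delta$. The lower density bound and Chebyshev's inequality give $\hat q_n-q=O_P(n^{-1/2})$. By (2), $t_n$ is tight, so we may work on an interval $|t|\le A$.

On this interval, $K(t-x)$ and $|K'(t-x)|$ are at most $C\omega(x)$, where $\omega(x)=(1+|x|)^{-3}$. For any random variable $\zeta\ge0$,

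$$E[\zeta\,\omega(X/\delta)]=3\int_0^\infty(1+x)^{-4}E[\zeta;\,|X|\le\delta x]\,dx.\tag{5}$$

The hypotheses give $E[1+|R|;\,|X|\le\rho]\le C\rho$ for all $\rho>0$. By (5), the Lipschitz constants of $N_n$ and $Q_n$ on $[-A,A]$ have bounded means. Using a finite grid, it therefore suffices to show for fixed $t$ that $N_n(t)=o_P(1)$ and $Q_n(t)\ge1/B-o_P(1)$.

The second claim holds because $\liminf EQ_n(t)\ge1/B$ and the variance is $O(1/(n\delta))$. For the first, let $G(y)=E[R;X\le y]-E[R;X\le0]$. We have $|G(y)|\le C|y|$, and $G(y)=o(|y|)$ at zero by (3). Integration by parts and dominated convergence give

$$EN_n(t)=\int K'(t-x)\,\delta^{-1}G(\delta x)\,dx\to0.$$

The part of $N_n(t)$ with $|R_i|\le T$ has variance $O(T^2/(n\delta))$. By (4) and (5), the upper limit of the mean absolute value of the remaining part tends to zero as $T\to\infty$. ∎

## 3 FAILURE OF THE KERNEL ESTIMATOR

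The idea is as follows. Paths near the quantile curve drift downward relative to it. They never cross it, because short bursts bring them back. We arrange that paths at different distances from the curve have their bursts at different parameter values. At any fixed $\theta$, a sufficiently narrow kernel then sees only the drift.

### 3.1 A Family of Models

Let $U$ be normal with variance one and $P(U\le0)=\alpha$. Let $S$ be uniform on $[1,3]$ and independent of $U$. Given a sequence $r_k\downarrow0$, $k\ge k_0$, define

$$\chi_k(u)=e^{-u^2/r_k^2}-e^{-u^2/r_{k+1}^2}.$$

These functions satisfy

$$\chi_k\ge0,\quad \chi_k(0)=\chi_k'(0)=0,\quad \|\chi_k'\|\le\frac2{r_{k+1}},\quad E[\chi_k(U)^p]\le \frac{r_k}{\sqrt p}\quad(p>0),\tag{6}$$

and $\sum_k\chi_k(u)=e^{-u^2/r_{k_0}^2}$ for $u\ne0$. Given differentiable functions $\xi_k$ on $\Theta$, set

$$L(\theta)=\theta+U-S\,\xi(U,\theta),\qquad \xi(u,\theta)=\sum_k\chi_k(u)\xi_k(\theta).\tag{7}$$

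**Lemma 2.** *Suppose that*

$$\sum_k\frac{\|\xi_k\|}{r_{k+1}}\le\frac1{12},\qquad\sum_kr_k\|\xi_k'\|<\infty,\tag{8}$$

*and that for each $\theta$ there is a number $\kappa(\theta)$ with $\xi_k'(\theta)=\kappa(\theta)$ for all large $k$. Then Assumptions 1–3 hold with $Y=1+3\sum_k\chi_k(U)\|\xi_k'\|$. Moreover, for every $\theta$:*

1. *$D(\theta)$ is bounded, $g_0>0$, and $t\mapsto g_0(t)E[\phi(D)\mid L=t]$ is continuous for every continuous $\phi$.*
2. *$q(\theta)=\theta$ and $V_n\xrightarrow{P}l(q(\theta))=1-2\kappa(\theta)$.*
3. *If $\kappa(\theta)\ne0$, then $(L,D)$ has a joint density.*

*Proof.* By (6) and (8), $E[Y]<\infty$. When $Y<\infty$, the series of $\theta$-derivatives in (7) converges uniformly. This gives Assumption 1 and, w.p.1, $D(\theta)=1-Sd(U)$, where

$$d(u)=\kappa(\theta)e^{-u^2/r_{k_0}^2}+\sum_k\chi_k(u)\big(\xi_k'(\theta)-\kappa(\theta)\big).$$

The last sum has finitely many nonzero terms. Hence $d$ is analytic and bounded on $\mathbb R$, and $d(0)=\kappa(\theta)$.

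By (8), $\xi$ is $C^1$ in $u$ and $|s\xi_u|\le1/2$ for $s\in[1,3]$. So $u\mapsto u-s\xi(u,\theta)$ is an increasing diffeomorphism of $\mathbb R$. It fixes zero and has derivative one there. Thus $L(\theta)\le\theta$ exactly when $U\le0$, and $q(\theta)=\theta$.

Let $u(t,s)$ solve $\theta+u-s\xi(u,\theta)=t$, and let $\varphi$ be the density of $U$. A change of variables gives

$$g_0(t)E[\phi(D)\mid L=t]=\frac12\int_1^3\left.\frac{\phi(1-sd(u))\,\varphi(u)}{1-s\xi_u(u,\theta)}\right|_{u=u(t,s)}ds.\tag{9}$$

This is continuous in $t$. Since $u(\theta,s)=0$, it also yields $l(\theta)=1-2\kappa(\theta)$. Lemma 1 gives the limit of $V_n$.

Finally, the $C^1$ map $(u,s)\mapsto(L,D)$ has Jacobian $-d+s(d\,\xi_u-\xi\,d')$. If $\kappa(\theta)\ne0$, the zeros of $d$ are isolated. For any other $u$, the Jacobian vanishes for at most one $s$. It is therefore nonzero almost everywhere, and $(L,D)$ has a density. ∎

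### 3.2 Failure at Every Parameter Value

**Theorem 1.** *Let $\Psi:[0,\infty)\to[0,\infty)$ be any nondecreasing function. There is a model that satisfies Assumptions 1–3, has $E[\Psi(Y)]<\infty$, and has the following properties at every $\theta\in\Theta$. The pair $(L,D)$ has a joint density, $D$ is bounded, $g_0>0$, every $g_m$ is real analytic, and all conditional absolute moments are continuous. Nevertheless,*

$$q'(\theta)=1,\qquad E[D(\theta)\mid L(\theta)=q(\theta)]=-1,\qquad V_n\xrightarrow{P}-1.$$

*Proof.* We use two classical facts (Zahorski 1950; Bruckner 1978, Chapter II).

- If $H$ is an $F_\sigma$ set all of whose points are density points, there is an approximately continuous $w$ with $0<w\le1$ on $H$ and $w=0$ elsewhere.
- A bounded approximately continuous function is the derivative of its indefinite integral at every point.

Every measurable set $A$ contains such an $H$ of full measure in $A$. Suppose that $A$ is bounded. Replacing $w$ by $\min(1,Nw)$ for large $N$, we obtain an approximately continuous function with values in $[0,1]$ that vanishes off $A$ and has integral at least $|A|/2$.

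Take $k_0=1$ and choose

$$r_k\le\frac{4^{-k}}{1+\Psi(2^{k+6})},\qquad r_{k+1}\le \frac{r_k}2.$$

Then choose integer powers $\varepsilon_k$ of $1/2$ such that

$$\varepsilon_k\le\tfrac1{12}\,2^{-k}r_{k+1}e^{-k/r_{k+1}^2},\qquad\varepsilon_{k+1}\le2^{-k}\varepsilon_k.$$

Define

$$B_k=\bigcup_{i\in\mathbb Z}\big(i\varepsilon_k,(i+2^{-k})\varepsilon_k\big),\qquad A_k=B_k\setminus\bigcup_{j>k}B_j.$$

The sets $A_k$ are disjoint, and $A_k$ has period $\varepsilon_k$. For $j>k$, the set $B_j$ fills the fraction $2^{-j}$ of each component of $B_k$. So $A_k$ fills at least the fraction $2^{-k-1}$ of each period.

Apply the facts above to $A_k\cap(0,\varepsilon_k)$, extend the resulting function periodically, and normalize it to have mean one. This gives an approximately continuous $w_k$ that vanishes off $A_k$ and satisfies $0\le w_k\le2^{k+2}$. Put

$$\xi_k(\theta)=\int_0^\theta(1-w_k(t))\,dt.$$

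Then $\|\xi_k\|\le\varepsilon_k$, and $\xi_k'=1-w_k$ everywhere. Thus (8) holds. Each $\theta$ lies in at most one $A_k$, so Lemma 2 applies with $\kappa\equiv1$.

It remains to check analyticity and the moment of $Y$. For complex $|u|\le\rho$ we have $|\chi_k(u)|\le2e^{\rho^2/r_{k+1}^2}$. The choice of $\varepsilon_k$ therefore makes $\xi(\cdot,\theta)$ entire. Hence $u(t,s)$ is jointly real analytic, and (9) shows that each $g_m$ is real analytic.

On the event $|U|>r_m$,

$$\sum_k2^{k+2}\chi_k(U)\le2^{m+2}\Big(1+\sum_{j\ge1}2^je^{-4^j}\Big)\le2^{m+3},$$

so $Y\le2^{m+5}$. Since $P(|U|\le r_k)\le r_k$, we obtain

$$E[\Psi(Y)]\le\Psi(2^6)+\sum_kr_k\Psi(2^{k+6})<\infty.\qquad∎$$

**Remark 1.** Take the normal kernel and $\delta_n=n^{-1/4}$. Every hypothesis of Lemma 1 and Theorems 1–4 of Liu and Hong (2007) then holds, and each of the five conclusions fails at every $\theta$. The bounds on $D(\theta)$ and on the derivatives of $g_m$ depend on $\theta$, as those hypotheses allow.

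### 3.3 Failure with Smooth Sample Paths

The paths in Theorem 1 have discontinuous derivatives. The next example has smooth paths whose curvature only just fails to be integrable.

**Theorem 2.** *For every $\varepsilon>0$ there is a model with $C^\infty$ paths that satisfies Assumptions 1–3, property 1 of Lemma 2, and*

$$E[Y^p]<\infty\quad\text{for all }p>0,\qquad E\big[\|L''\|^p\big]<\infty\quad\text{for all }0<p<1,$$

*in which $q'(\theta)=1$ and $V_n\xrightarrow{P}l(q(\theta))=-1$ on a set of measure greater than $1-\varepsilon$.*

*Proof.* Choose $k_0\ge3$ with $2\sum_{k\ge k_0}k^{-2}<\min(\varepsilon,1/12)$, and let $r_k=k^22^{-k}$. The closed set

$$H=\{\theta\in[0,1]:\operatorname{dist}(2^k\theta,\mathbb Z)\ge k^{-2}\text{ for all }k\ge k_0\}$$

has measure greater than $1-\varepsilon$. Take smooth functions $s_k$, compactly supported in $(0,1)$, such that $s_k(x)=x$ on $[k^{-2},1-k^{-2}]$, $\|s_k\|\le1$, and $\|s_k^{(m)}\|\le C_mk^{2m}$.

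On each interval $[i2^{-k},(i+1)2^{-k}]$ that meets $H$, put $\xi_k(\theta)=2^{-k}s_k(2^k\theta-i)$. Put $\xi_k=0$ elsewhere. Then

$$\|\xi_k\|\le2^{-k},\qquad \|\xi_k^{(m)}\|\le C_mk^{2m}2^{(m-1)k},$$

and (8) holds. On $H$, every $\xi_k'$ equals one. Near a point outside $H$, the function $\xi_k$ vanishes for all large $k$. So Lemma 2 applies with $\kappa=1_H$.

For $U\neq0$, the bound $\chi_k(U)\le e^{-U^2/r_k^2}$ permits termwise differentiation to every order. For $p\ge1$, Minkowski's inequality and (6) bound the $L^p$ norm of $Y$ by $1+C\sum_kr_k^{1/p}k^2<\infty$. For $p<1$, subadditivity gives

$$E[\|L''\|^p]\le C\sum_kr_k(k^42^k)^p<\infty.\qquad∎$$

## 4 CONSISTENCY UNDER SAMPLE-PATH CONDITIONS

We now show that both examples lie at the boundary of what is possible. We first retain the continuity assumptions, and then remove them.

### 4.1 Validity of the Conditional-Expectation Formula

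**Theorem 3.** *Equation (1) holds, and $V_n\xrightarrow{P}q'(\theta)$, in each of the following cases.*

*(a) Under Assumptions 1–3 with $Y$ bounded: at almost every $\theta$ where $g_0(q)>0$.*

*(b) Under Assumptions 1–3, when the paths of $D$ are Lipschitz with an integrable constant $M$: at every $\theta$ where $g_0(q)>0$, $E[D^2]<\infty$, and $g_2$ is bounded near $q$.*

*Proof.* In both cases (4) holds, and (3) holds with $c=l(q)$. By Lemma 1, it suffices to prove (1).

(a) Since $Y$ is bounded, $q$ is Lipschitz. Hence $Z=L-q$ has a deterministic Lipschitz constant $\Lambda$. The function $F_\delta(t)=E[\min(Z(t)^+/\delta,1)]$ is Lipschitz, and its derivative is almost everywhere

$$J_\delta(t)=\delta^{-1}E[Z'(t);\,0<Z(t)\le\delta].$$

As $\delta\downarrow0$, $J_\delta$ converges pointwise to $b=g_0(q)(l(q)-q')$. Let $\delta$ run through the reciprocals of the integers. By the theorems of Egorov and Lusin, it is enough to consider a density point $\theta$ of a compact set $H$ on which this convergence is uniform, $b$ is continuous, and regularity holds with one constant $B$.

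Fix $A>1$. For small $\delta$, choose $h\in[A\delta,2A\delta]$ with $\theta+h\in H$. On $[\theta,\theta+h]$,

$$|J_\delta|\le\Lambda\delta^{-1}P(|Z(\theta)|\le\delta+\Lambda h)\le C_A.$$

The part of this interval outside $H$ has length $o(h)$, so

$$F_\delta(\theta+h)-F_\delta(\theta)=b(\theta)h+o(h).$$

On $H$, however, $1-\alpha-B\delta\le F_\delta\le1-\alpha$. Hence $|b(\theta)|\le B/A$. Letting $A\to\infty$ proves (a).

(b) Fix $\varepsilon>0$, and put $X=L(\theta)-q(\theta)$ and $R=D(\theta)-q'(\theta)-2\varepsilon$. Since $E[M]<\infty$, the event $Mh>\varepsilon$ has probability $o(h)$ as $h\downarrow0$. Outside it, for small $h$,

$$L(\theta+h)-q(\theta+h)>X+hR,\qquad L(\theta-h)-q(\theta-h)<X-hR.$$

Consequently $P(X\le-hR)\ge\alpha-o(h)$ and $P(X\le hR)\le\alpha+o(h)$. Subtract, and integrate against $h^{-2}dh$ over $(a,\infty)$. Fubini's theorem gives

$$E\big[\operatorname{sgn}(R)\min(1/a,|R|/|X|)\big]\le o(\log(1/a))\qquad(a\downarrow0).$$

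The left side differs from $E[R/|X|;\,|X|>a]$ by at most

$$a^{-1}P(|X|\le a)+aE[R^2/X^2;\,|X|>a].$$

This is $O(1)$, as one sees by summing the bound $E[1+R^2;|X|\le\rho]\le C\rho$ over dyadic ranges of $|X|$. By continuity of $g_0$ and $l$,

$$E[R/|X|;\,|X|>a]=\big(2g_0(q)(l(q)-q'-2\varepsilon)+o(1)\big)\log(1/a).$$

Thus $l(q)\le q'+2\varepsilon$. Reversing the direction of the parameter gives $l(q)\ge q'-2\varepsilon$. ∎

Theorem 1 shows that no condition $E[\Psi(Y)]<\infty$ can replace boundedness in (a). Theorem 2 shows that all the moments of $M$ of order below one together cannot replace the first moment in (b).

### 4.2 Consistency without Continuity

We next drop Assumption 3 and the continuity of the density, and we allow the paths to have kinks.

**Theorem 4.** *Suppose that Assumption 1 holds, and that the paths have right-continuous right derivatives $D$ whose total variation $\Gamma$ on $\Theta$ satisfies $E[\Gamma]<\infty$. Then, for almost every regular $\theta$, conditions (3) and (4) hold with $c=q'(\theta)$. In particular, $V_n\xrightarrow{P}q'(\theta)$ for every bandwidth sequence satisfying (2).*

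The proof has three steps. We first record the contacts of the paths with the quantile curve. We then show that the paths near the curve with non-negligible relative slope correspond to these contacts, up to a negligible error. Finally, arrivals and departures must balance, because the probability above the curve is constant.

*Proof.* A function that is differentiable on a measurable set agrees there with a $C^1$ function, outside a subset of arbitrarily small measure (Federer 1969, Theorem 3.1.16). It therefore suffices to treat a measurable set $H$ of regular points with a common constant $B$, on which $q$ equals some $\gamma\in C^1[0,1]$. At density points belonging to $H$ we have $q'=\gamma'$.

Put $Z=L-\gamma$ and $v=D-\gamma'$. For $t\in H$ and $\delta\le1/B$,

$$P(Z(t)>0)=1-\alpha,\qquad P(Z(t)=0)=0,\qquad P(0<Z(t)\le\delta)\le B\delta.\tag{10}$$

We treat the side $Z>0$. The other side follows by replacing $Z$ with $-Z$.

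*Step 1: contacts.* An *excursion* is a component $(a,b)$ of $\{t\in\Theta:Z(t)>0\}$. Give it the *mark* $(a,v(a))$ if $a>0$, and the mark $(b,v(b-))$ if $b<1$. The first slope is nonnegative and the second is nonpositive. Let $\nu$ be the mean counting measure of the marks on $\Theta\times\mathbb R$. The counts are measurable, since excursions can be enumerated through the rationals they contain.

For $y>0$, cut $[0,1]$ into $N$ intervals on each of which $\gamma'$ oscillates by at most $y/2$. At most $2(N+1)$ excursions have an endpoint of these intervals in their closure. Any other excursion satisfies $\int_a^bv=0$. If it has a mark with $|v|>y$, then $D$ has variation at least $y/2$ on it.

A path therefore has at most $4(N+1)+4\Gamma/y$ marks with $|v|>y$, and it has none unless $Y+\|\gamma'\|>y$. For large $y$ we may take $N=1$. Thus $\nu(|v|>y)$ is finite for all $y>0$ and is $O(1/y)$ as $y\to\infty$.

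Define the following finite measures on $\Theta$:

$$\mu_\rho(A)=E\int_A1\{0<Z\le\rho\}\,|dD|,\qquad\nu_j(A)=\nu(A\times\{|v|>2^{j-1}\})\quad(j\ge0).$$

Also let $\sigma_{\rho,\eta}(A)$ be the mean number of marks in $A\times\{|v|>\eta\}$ that come from excursions of length at most $\rho$. For a measure $m$, write

$$m^*(\theta)=\sup_{h>0}h^{-1}m([\theta-h,\theta+h]).$$

Almost every $\theta$ has the following properties.

- **(P1)** For each $\eta>0$, both $\mu_\rho$ and $\sigma_{\rho,\eta}$ give $[\theta-h,\theta+h]$ mass $o(h)$ as $(\rho,h)\to(0,0)$.
- **(P2)** $\mu_1^*(\theta)+\sum_j\nu_j^*(\theta)<\infty$.
- **(P3)** As $h\downarrow0$, the measures $h^{-1}\nu([\theta-h,\theta)\times\cdot)$ and $h^{-1}\nu((\theta,\theta+h]\times\cdot)$ converge vaguely on $\mathbb R\setminus\{0\}$ to a common limit $\lambda$.

For (P1), the measures decrease as $\rho\downarrow0$, and their masses tend to zero by dominated convergence. The densities of their absolutely continuous parts therefore decrease to zero almost everywhere. Apply Lebesgue's differentiation theorem for rational $\rho$ and $\eta$, and use monotonicity.

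For (P2), the Hardy–Littlewood inequality shows that every term is finite almost everywhere and that $|\{\nu_j^*>2^{-j/2}\}|\le C2^{-j/2}$. The Borel–Cantelli lemma then applies.

For (P3), differentiate the measures $\int\phi(v)\,\nu(\cdot,dv)$ for a countable dense family of continuous functions $\phi$ with compact support in $\mathbb R\setminus\{0\}$.

Fix a density point $\theta\in H$ with these three properties.

*Step 2: paths near the curve.* For $I=(y,y']$ with $0<y<y'$, let

$$p_\delta(I)=P(0<Z(\theta)\le\delta,\ v(\theta)\in I).$$

Take $0<e\le y/2$, and put $h=\delta/(y-e)$ and $h'=\delta/y'$. Let $\delta$ be so small that $h<\theta$ and $\gamma'$ oscillates by at most $e/2$ on $[\theta-h,\theta]$. We claim that

$$p_\delta(I)\le\nu\big([\theta-h,\theta)\times(y-e,y'+e]\big)+\frac2e\mu_\delta([\theta-h,\theta]),\tag{11}$$

$$p_\delta(I)\ge\nu\big([\theta-h',\theta)\times(y+e,y'-e]\big)-\frac2e\mu_\delta([\theta-h,\theta]).\tag{12}$$

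To prove (11), take a path counted by $p_\delta(I)$. Let $a$ be the left end of its excursion containing $\theta$, and let $J=(\max(a,\theta-h),\theta]$. If $|v-v(\theta)|\le e$ on $J$, then $\delta\ge\int_Jv>(y-e)|J|$. So $a>\theta-h$, and the mark $(a,v(a))$ is counted by the first term.

Otherwise, let $\tau$ be the supremum of the points of $J$ where $|v-v(\theta)|>e$. Since $v>0$ on $(\tau,\theta]$, we have $0<Z\le\delta$ on $[\tau,\theta]$. Either $v(\tau)$ or $v(\tau-)$ differs from $v(\theta)$ by at least $e$, so $|dD|([\tau,\theta])\ge e/2$. Markov's inequality gives the second term.

To prove (12), take a mark $(a,w)$ counted by its first term. It is a left end, since $w>0$. If $|v-w|\le e$ on $[a,\theta]$, then its excursion contains $\theta$ and the path is counted by $p_\delta(I)$. Each path has at most one mark of this kind.

Otherwise, let $\tau\in(a,\theta]$ be the infimum of the points of $[a,\theta]$ where $|v-w|>e$. Then $0<Z\le\delta$ on $(a,\tau]$, and $|dD|((a,\tau])\ge e/2$. Distinct marks give disjoint intervals, so taking expectations proves (12).

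Suppose that $y$ and $y'$ are not atoms of $\lambda$. Let $\delta\downarrow0$ and then $e\downarrow0$. By (P1) and (P3),

$$\frac{\lambda(I)}{y'}\le\liminf_{\delta\downarrow0}\frac{p_\delta(I)}\delta\le\limsup_{\delta\downarrow0}\frac{p_\delta(I)}\delta\le\frac{\lambda(I)}y.\tag{13}$$

Next use (11) with $y=2^j$, $y'=2y$ and $e=y/2$. For all small $\delta$, simultaneously for all $j\ge0$,

$$2^{j+1}\delta^{-1}p_\delta((2^j,2^{j+1}])\le4\nu_j^*(\theta)+16\cdot2^{-j}\mu_1^*(\theta).\tag{14}$$

Negative slopes are handled by reversing the parameter, which exchanges left and right ends. Here we use that $D(\theta)=D(\theta-)$ w.p.1.

The right side of (14) is summable by (P2). Since $D(\theta)-v(\theta)$ is a constant, this proves (4) on the side $Z>0$.

Now choose $\eta>0$ such that $\pm\eta$ are not atoms of $\lambda$. Apply (13) on fine partitions, and control the tails by (14) and (P2). This gives

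$$\lim_{\delta\downarrow0}\delta^{-1}E[v(\theta);\,|v(\theta)|>\eta,\ 0<Z(\theta)\le\delta]=b_\eta,\tag{15}$$

where $b_\eta=\lambda((\eta,\infty))-\lambda((-\infty,-\eta))$.

*Step 3: balance.* Let $h\downarrow0$ through values with $t=\theta+h\in H$. Let $N_h$ be the sum of $\operatorname{sgn}v$ over the marks in $(\theta,t]\times\{|v|>\eta\}$. By (P2) and (P3), $E[N_h]=b_\eta h+o(h)$. By (10), the variable

$$\Delta=1\{Z(t)>0\}-1\{Z(\theta)>0\}$$

has mean zero, and w.p.1 there is no mark at $\theta$ or $t$.

Thus $\Delta$ is the signed count of at most two marks. One is the left end of an excursion that begins after $\theta$ and contains $t$. The other is the right end of an excursion that contains $\theta$ and ends before $t$. All remaining marks in $(\theta,t)$ belong to excursions of length at most $h$. By (P1), they contribute $o(h)$ to $E|N_h-\Delta|$.

It remains to bound the probability that one of the two marks is omitted from $N_h$. Suppose that the left end $a$ has $v(a)\le\eta$. If $v\le2\eta$ on $[a,t]$, then $0<Z(t)\le2\eta h$. Otherwise, let $\tau$ be the infimum of the points of $[a,t]$ where $v>2\eta$. Then $0<Z\le2\eta h$ on $(a,\tau]$ and, for small $h$, $|dD|((a,\tau])\ge\eta/2$. The probability is therefore at most

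$$2B\eta h+\frac2\eta\,\mu_{2\eta h}([\theta,t])=2B\eta h+o(h).$$

The right end is symmetric. Hence $|b_\eta|\le4B\eta$.

Finally, (10) bounds the contribution of slopes $|v(\theta)|\le\eta$ by $B\eta\delta$. With (15), this gives

$$\limsup_{\delta\downarrow0}\delta^{-1}\big|E[v(\theta);\,0<Z(\theta)\le\delta]\big|\le5B\eta.$$

Letting $\eta\downarrow0$ proves (3), and Lemma 1 completes the proof. ∎

**Remark 2.** Convex or concave paths satisfy $\Gamma\le2Y$, so for them the curvature condition follows from Assumption 1. Examples include portfolio returns, completion times of activity networks with affine durations, and a given customer's system time in a $GI/G/1$ queue with service times scaled by $\theta$. The series system of Liu and Hong (2007) is also covered. Its paths have the form $\min(X_1/\theta,W)$, whose derivative has variation at most $2X_1/\theta_0^2$ on $\theta\ge\theta_0>0$.

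**Remark 3.** Since $\Gamma\le\|L''\|$, Theorem 2 shows that the moments of $\Gamma$ of order below one do not suffice. The exceptional null set cannot be removed either. With $s=\theta-1/2$, take

$$L(\theta)=U+se^{-U^2/s^2},\qquad L(1/2)=U.$$

For $s\ne0$ we have $D=(1+2U^2/s^2)e^{-U^2/s^2}$, so $Y$ and $\Gamma$ are bounded. Since $|\partial L/\partial U-1|\le\sqrt{2/e}<1$, we have $q(\theta)=s$, and every $\theta$ is regular. Yet $D(1/2)=0$ w.p.1.

## 5 SELECTION OF $\delta_n$

Condition (2) makes the kernel window at least comparable to the error of the sample quantile. In the setting of Theorem 4, it is necessary as well as sufficient.

**Theorem 5.** *Suppose that $\delta_n\to0$, $n\delta_n\to\infty$ and $\liminf n\delta_n^2=0$. There is a model with $C^1$ paths and bounded $Y$ and $\Gamma$ such that every $\theta\in\Theta$ is regular and $V_n$ is inconsistent at every $\theta$.*

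The construction uses an upward and a downward stream of paths. Small changes of slope bunch the upward stream at distance about $n^{-1/2}$ from the quantile, which is where $\hat q_n$ falls.

*Proof.* Let $\psi$ be a smooth function with values in $[0,1]$, supported in $[1,4]$ and equal to one on $[2,3]$. For a subsequence $n_k$, put $x_k=n_k^{-1/2}$ and $\rho_k=(x_k\delta_{n_k})^{1/2}$. Then

$$\rho_k/x_k=\delta_{n_k}/\rho_k=(n_k\delta_{n_k}^2)^{1/4}.$$

Choose the subsequence so that $x_1\le1/4$, $x_{k+1}\le x_k/4$, and $\|\psi'\|\sum_k\rho_k/x_k\le1$. Define

$$T_\theta(y)=y+\frac14\sum_k\rho_k\sin\Big(\frac{y-\theta}{\rho_k}\Big)\psi(y/x_k).$$

The supports of the terms have disjoint interiors. So $T_\theta$ is Lipschitz, has derivative in $[1/2,3/2]$ almost everywhere, and is the identity outside $(0,1)$.

Let $W$ be uniform on $[-\alpha\ell,(1-\alpha)\ell]$, with $\ell$ so large that this interval contains $[-3,3]$. According to an independent fair coin, let

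$$L(\theta)=W-\theta\qquad\text{or}\qquad L(\theta)=T_\theta(W+\theta).$$

Along a path, each sine factor is constant. The paths are therefore $C^1$, with $Y\le2$ and $\Gamma\le\sum_k(\rho_k/x_k)\int|\psi''|$. Also

$$P(L(\theta)\le0)=\tfrac12P(W\le\theta)+\tfrac12P(W\le-\theta)=\alpha.$$

The density is bounded above everywhere and bounded away from zero on $[-1,1]$. So $q\equiv0$ and every $\theta$ is regular.

Fix $\theta$. Suppose that $y\in[2x_k,3x_k]$ and $\cos((y-\theta)/\rho_k)\le-1/2$. The two streams then have slopes $\pm1$ at the output value $T_\theta(y)$, and $T_\theta'(y)\le7/8$. Hence

$$l(T_\theta(y))=\frac{1-T_\theta'(y)}{1+T_\theta'(y)}\ge\frac1{15}.$$

For large $k$, these output values contain at least $x_k/(7\rho_k)$ disjoint intervals, each of length at least $\rho_k$. Let $G_k\subset[x_k,4x_k]$ be the union of their middle thirds. Then $|G_k|\ge x_k/21$.

Take $n=n_k$, and let $c$ denote positive constants independent of $k$. The order-statistic density formula and Stirling's formula show that $\hat q_n$ has density at least $c\sqrt n$ on $[x_k,4x_k]$. Thus $P(\hat q_n\in G_k)\ge c$.

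Given $\hat q_n=t\in G_k$, the other observations form independent samples from the output law truncated on either side of $t$. Since $K(0)>0$ and $n\delta_n\to\infty$, their total kernel weight is at least $cn\delta_n$ with probability tending to one, uniformly in $t$. The observations farther than $\rho_k/3$ from $t$ have mean total weight at most

$$Cn\delta_n\int_{|u|>\rho_k/(3\delta_n)}K(u)\,du=o(n\delta_n).$$

All nearer observations have $l(L_i)\ge1/15$. Now $E[V_n\mid L_1,\dots,L_n]$ is the kernel-weighted average of the bounded values $l(L_i)$. It follows that

$$E[V_n;\,\hat q_n\in G_k]\ge\big(1/15-o(1)\big)P(\hat q_n\in G_k).$$

So $E|V_n|$ does not tend to zero. Because $|V_n|\le2$, the estimator does not converge in probability to $q'(\theta)=0$. ∎

**Remark 4.** In this model, both $g_0$ and $l$ are discontinuous at the quantile for every $\theta$, so results that assume their continuity do not apply. Theorem 4 nevertheless gives consistency at almost every $\theta$ once the bandwidths are changed to satisfy (2).

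## 6 CONCLUSIONS

Lipschitz paths and smooth output distributions do not by themselves justify kernel estimation of a quantile sensitivity. The estimator may converge to the wrong sign throughout the parameter interval. If the pathwise derivative also has integrable total variation and $\liminf n\delta_n^2>0$, the estimator is consistent at almost every regular parameter value. In this result the moment exponent cannot be lowered, the bandwidth condition cannot be weakened, and the exceptional null set cannot be removed.
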